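# A Short Proof of the Ekeland Variational Principle for Generalized Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the Ekeland variational principle of Qu and Cheng. The principle concerns a compact-valued bifunction on a complete quasimetric space with a $W$-distance. The bifunction satisfies a triangle inequality with respect to a closed convex cone with nonempty interior, and it is upper semicontinuous and bounded below in its second variable. The proof uses no scalarization function and no approximate minimizer or maximizer. At stage $n$ one takes a step of length at least $1/n$ whenever such a step is available, and the divergence of the harmonic series forces the sets of available steps to shrink.

## 1. Introduction

Ekeland's variational principle [1, 2] was extended to real bifunctions satisfying a triangle inequality by Oettli and Théra [3]. Vector-valued bifunctions were treated by Bianchi et al. [4] and Ansari [5], and set-valued ones by Zeng and Li [6]. Qu and Cheng [7, Theorem 10] proved a set-valued version on complete quasimetric spaces, with a perturbation given by a $W$-distance in the sense of Kada et al. [8]. Their theorem is the subject of this paper.

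The proof in [7] first converts the set-valued bifunction into a real one by nonlinear scalarization. It then builds a sequence of approximate minimizers, as in [2, 3] and in the pre-order principle of Qiu [9]. A shorter route to results of this kind goes back to Dancs et al. [10]; see Bao and Théra [11], Hamel and Zălinescu [12], Ivanov et al. [13], and Kamburova [14]. It dispenses with a potential function, measures the radius of the set of admissible successors of a point, and chooses a successor that is nearly farthest away. Both routes introduce an auxiliary extremal problem and convert its approximate solutions into a diameter estimate.

We keep the nested closed sets common to these proofs and remove the extremal problem. Its place is taken by one rule:

> *At stage $n$, take an admissible step of length at least $1/n$ if there is one.*

The total length of the steps is finite and $\sum 1/n=\infty$, so infinitely often there is no such step. This is already the required estimate. We have not found this rule in the literature, although so elementary a device may have been noticed before.

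Throughout, $Y$ is a real Hausdorff topological vector space, $D\subset Y$ is a proper closed convex cone, and $e\in\operatorname{int}D$. The mapping $f:X\times X\to 2^Y$ has nonempty values. The associated generalized vector equilibrium problem is
$$
\text{to find }\bar x\in X\text{ such that } f(\bar x,y)\cap(-D)=\emptyset,\quad\forall y\in X. \tag{GVEP1}
$$

Section 2 recalls the definitions. Section 3 proves the principle from these definitions alone. Section 4 derives its variants and compares the proof with earlier ones.

## 2. Preliminaries

**Definition 1.** A *quasimetric* on a nonempty set $X$ is a function $d:X\times X\to\mathbb R_+$ that satisfies the triangle inequality and vanishes exactly on the diagonal.

As in [7], $x_k\to x$ means $d(x_k,x)\to0$. Accordingly, the balls $\{y:d(y,x)<r\}$ form a neighborhood base at $x$. A sequence is *Cauchy* if, for every $\eta>0$, there is $K$ such that $d(x_k,x_l)<\eta$ whenever $l>k>K$. The space is *complete* if every Cauchy sequence converges.

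**Definition 2** (see [8]). A function $w:X\times X\to\mathbb R_+$ is a *$W$-distance* on $(X,d)$ if

- (w1) $w(x,z)\le w(x,y)+w(y,z)$ for all $x,y,z\in X$;
- (w2) $w(x,\cdot)$ is lower semicontinuous for each $x\in X$;
- (w3) for every $\eta>0$ there is $\delta>0$ such that $w(x,y)\le\delta$ and $w(x,z)\le\delta$ imply $d(y,z)\le\eta$.

In [7], the first inequality of (w3) is printed with $\eta$ in place of $\delta$. That condition implies ours on replacing $\delta$ by $\min\{\delta,\eta\}$, so both readings are covered.

A mapping $G:X\to2^Y$ is *upper semicontinuous* if $\{y:G(y)\subset U\}$ is open for every open $U\subset Y$. Equivalently, $\{y:G(y)\cap C\ne\emptyset\}$ is closed for every closed $C\subset Y$.

## 3. Ekeland Variational Principle for (GVEP1)

Let $(X,d)$ be a complete quasimetric space with a $W$-distance $w$. We retain the labels of [7] for the following hypotheses:

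- (a1) $f$ has compact values;
- (a2) $f(x,y)+f(y,z)\subset f(x,z)+D$ for all $x,y,z\in X$;
- (a4) $f(x,\cdot)$ is upper semicontinuous for each $x\in X$.

Given $\varepsilon>0$, put
$$
C_t=-\varepsilon te-D\quad(t\in\mathbb R),\qquad
T(x)=\{y\in X: f(x,y)\cap C_{w(x,y)}\neq\emptyset\}.
$$
The mappings used in [7] are $A(x)=T(x)\cup\{x\}$ and $S(x)=T(x)\setminus\{x\}$.

**Theorem 3.** *Let $\varepsilon>0$ and $\hat x\in X$. Assume (a1), (a2), (a4), and*

- (a5′) *there is $b\in Y$ such that $f(\hat x,y)\cap(b-D)=\emptyset$ for all $y\in X$.*

*Then there exists $\bar x\in A(\hat x)$ such that*

1. $A(\bar x)=\{\bar x\}$;
2. $f(\bar x,y)\cap(-\varepsilon w(\bar x,y)e-D)=\emptyset$ *for all* $y\ne\bar x$;
3. $f(\hat x,\bar x)\cap(-\varepsilon w(\hat x,\bar x)e-D)\ne\emptyset$, *provided that* $S(\hat x)\neq\emptyset$.

*Proof.* It suffices to find $\bar x\in A(\hat x)$ with $T(\bar x)\subset\{\bar x\}$. Assertions 1 and 2 restate this inclusion. If $S(\hat x)\ne\emptyset$, the inclusion forces $\bar x\ne\hat x$, so $\bar x\in T(\hat x)$, which is assertion 3.

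Since $D$ is a closed convex cone containing $e$, the sets $C_t$ are closed, decrease as $t$ increases, and satisfy $C_r=\bigcap_{t<r}C_t$.

**(a) Each $T(x)$ is closed.** By compactness, $f(x,y)$ meets $C_{w(x,y)}$ if and only if it meets $C_t$ for every $t<w(x,y)$. Hence
$$
T(x)=\bigcap_{t\in\mathbb R}\Big(\{y:w(x,y)\le t\}\cup\{y:f(x,y)\cap C_t\neq\emptyset\}\Big),
$$
which is closed by (w2) and (a4).

**(b) Steps add up.** Suppose that $x_{k+1}\in T(x_k)$ for $k=1,\dots,n$, and let $s=\sum_{k=1}^n w(x_k,x_{k+1})$. Pick $u_k\in f(x_k,x_{k+1})\cap C_{w(x_k,x_{k+1})}$. The sum of the $u_k$ lies in $C_s$ and, by (a2), in $f(x_1,x_{n+1})+D$. Since $C_s-D\subset C_s$,
$$
f(x_1,x_{n+1})\cap C_s\ne\emptyset. \tag{1}
$$
For $n=2$, this and (w1) give
$$
y\in T(x)\ \Longrightarrow\ T(y)\subset T(x). \tag{2}
$$
As $e\in\operatorname{int}D$, there is $M>0$ with $b+\varepsilon Me\in D$, and then $C_M\subset b-D$. So (1) and (a5′) show that $s<M$ whenever $x_1=\hat x$.

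**(c) The rule.** Start at $x_1=\hat x$. If $T(x_n)=\emptyset$, take $\bar x=x_n$, which lies in $A(\hat x)$ by (2), and we are done. Otherwise choose
$$
x_{n+1}\in T(x_n),\quad\text{with } w(x_n,x_{n+1})\ge\frac1n\ \text{ if possible}. \tag{3}
$$
Suppose that the process never stops. By (b), $\sum_n w(x_n,x_{n+1})\le M$. The harmonic series diverges, so the inequality in (3) must be impossible for infinitely many $n$. For these $n$, every $y\in T(x_n)$ satisfies $w(x_n,y)<1/n$. Thus, by (w3),
$$
\text{for every }\eta>0\text{ there is }n\text{ such that } d(y,z)\le\eta\ \text{ for all }y,z\in T(x_n). \tag{4}
$$

**(d) The limit.** By (2), $x_m\in T(x_n)$ whenever $m>n$. So $\{x_m\}$ is Cauchy by (4), and it converges to some $\bar x$. By (a), $\bar x$ belongs to every $T(x_n)$, and in particular to $T(\hat x)$. By (2), any $y\in T(\bar x)$ also belongs to every $T(x_n)$. Then (4) gives $d(\bar x,y)=0$, that is, $y=\bar x$. $\square$

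**Remark 4.** Theorem 3 contains [7, Theorem 10] in full. That theorem has the same three conclusions. It assumes in addition that $X$ is Hausdorff, that (a5′) holds at every point of $X$, and that

- (a3) $f(x,x)\cap(-\operatorname{int}D)=\emptyset$ for all $x\in X$.

None of these additional assumptions was used above. Since no condition on $f(x,x)$ is imposed, [7, Corollary 12] is covered as well.

**Example 5.** The threshold $1/n$ in (3) cannot be replaced by the customary $2^{-n}$. Let $X=[0,2]$, $d(x,y)=w(x,y)=|x-y|$, $Y=\mathbb R$, $D=\mathbb R_+$, $e=\varepsilon=1$, and $f(x,y)=\{x-y\}$. Then $T(x)=[x,2]$. The sequence $x_1=0$, $x_{n+1}=x_n+2^{-n}$ obeys the modified rule, but it converges to $1$, and $T(1)=[1,2]$.

## 4. Variants and Comparison with Earlier Proofs

The setting of Section 3 remains in force. The next two results correspond to Corollary 11 and Theorem 17 of [7].

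**Corollary 6.** *If $X$ is compact and (a1), (a2), and (a4) hold, then the conclusions of Theorem 3 hold for all $\varepsilon>0$ and $\hat x\in X$.*

*Proof.* A point $u\in\bigcap_t C_t$ would satisfy $-e-u/(\varepsilon t)\in D$ for all $t>0$, whence $-e\in D$. This would give $0\in\operatorname{int}D$ and $D=Y$. Thus $\bigcap_tC_t=\emptyset$, and each compact set $f(\hat x,y)$ misses some $C_t$.

The sets $\{y:f(\hat x,y)\cap C_t=\emptyset\}$ therefore cover $X$. They are open by (a4) and increase with $t$, so one of them equals $X$. This is (a5′) with $b=-\varepsilon te$. $\square$

**Corollary 7.** *Let $\varepsilon,\lambda>0$, and assume (a1), (a2), and (a4). Suppose that $f(\hat x,y)\cap(-\varepsilon e-D)=\emptyset$ for all $y\in X$, and that $S(\hat x)\neq\emptyset$, where $S$ is formed with the constant $\varepsilon/\lambda$ in place of $\varepsilon$. Then there exists $\bar x\in X$ such that*

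1. $f(\bar x,\hat x)\subset D$, *provided that $f(x,x)\subset D$ for all $x\in X$;*
2. $w(\hat x,\bar x)<\lambda$;
3. $f(\bar x,y)\cap\big(-(\varepsilon/\lambda)w(\bar x,y)e-D\big)=\emptyset$ *for all* $y\neq\bar x$.

*Proof.* Apply Theorem 3 with the constant $\varepsilon/\lambda$ and with $b=-\varepsilon e$. This gives assertion 3 and a point
$$
u\in f(\hat x,\bar x)\cap\big(-(\varepsilon/\lambda)w(\hat x,\bar x)e-D\big).
$$
Since $u\notin-\varepsilon e-D$, we have $w(\hat x,\bar x)<\lambda$. Under the proviso in assertion 1, (a2) gives $f(\bar x,\hat x)+u\subset f(\bar x,\bar x)+D\subset D$. As $-u\in D$, assertion 1 follows. $\square$

**Remark 8** (the scalarization route). The proof in [7] uses the function
$$
\zeta(x,y)=\min\{t:f(x,y)\cap(te-D)\ne\emptyset\}.
$$
One must show that $\zeta$ is well defined, identify its level sets, and prove that it is subadditive and lower semicontinuous in $y$. One then studies $v(x)=\inf_{y\in S(x)}\zeta(x,y)$, chooses approximate minimizers, and estimates $v$ along them. Separate arguments based on (a3) show that the points obtained are distinct.

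Steps (a) and (b) do the work of the semicontinuity and subadditivity lemmas directly, and rule (3) makes $v$ unnecessary. The distinctness arguments disappear because we do not remove $x$ from $T(x)$ and aim only at $T(\bar x)\subset\{\bar x\}$. That formulation is taken from [9, 11].

**Remark 9** (the route of Dancs et al.). The shortest alternative known to us is to adapt to $W$-distances the argument of [11, Theorem 4.5] or the second proof of [12, Theorem 3.7]. Such a proof still needs steps (a), (b), and (d). In place of (c), it introduces the possibly infinite radius $\rho(x)=\sup_{y\in T(x)}w(x,y)$ and chooses
$$
w(x_n,x_{n+1})\ge\min\{1,\rho(x_n)-1/n\}.
$$
It then deduces that the truncation is eventually inactive and that $\rho(x_n)\to0$. A multiplicative form of this choice appears in [14, Example 5.5], following [13].

The simplification over this route lies in step (c), which needs no radius, truncation, or approximation inequality. Steps exceeding a *fixed* threshold are a familiar tool, used for instance in the first proof of [12, Theorem 3.7]. Lowering such a threshold each time it is exhausted requires a recursion within a recursion, whereas (3) is a single recursion. Our rule does use summability of the steps, while the abstract theorems in [10–12] need only steps tending to zero. In the present setting this costs nothing, since (1) gives summability directly.
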